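\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{operation}{Operation}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\Prej}{P \mid rej, U, r_i \mid C_{\max}(A)+\sum_{J_j \in R} e_j}
\newcommand{\Pacc}{P \mid U, r_i \mid C_{\max}}
\begin{document}

\title{A PTAS with ETH-tight exponent for scheduling with rejection in green manufacturing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scheduling with rejection on parallel machines that have the same speed but different energy consumption rates, where the number of machines is part of the input.
The makespan plus the total rejection penalty is to be minimized under a hard bound on the energy consumption.
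Gong and Mumey gave a $(2+\epsilon)$-approximation algorithm and a QPTAS, and asked for a PTAS.
We give a PTAS that runs in $f(\epsilon)\, n^{O(1/\epsilon)} |I|^{O(1)}$ time on an instance $I$ with $n$ jobs.
We also prove matching lower bounds, which hold even without rejection: there is no EPTAS unless $\mathrm{FPT}=\mathrm{W[1]}$, and under the Exponential Time Hypothesis (ETH) the exponent must be $\Omega(1/\epsilon)$.
In contrast, we obtain an EPTAS if the number of distinct rates is fixed, or if the energy bound may be exceeded by a factor of $1+\epsilon$.
\end{abstract}

\section{Introduction}

Machines that do the same work at the same speed may use very different amounts of energy.
In {\em green manufacturing}, a production plan has to respect an energy quota, so the scheduler must weigh balanced loads against heavy use of the efficient machines.
{\em Scheduling with rejection}~\cite{BLM00} offers a further option, which is to turn a job down and pay a penalty.

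Gong and Mumey~\cite{GM25} combined rejection with machine-dependent energy consumption rates, and left the existence of a PTAS as their first open problem.
This paper gives a PTAS and, assuming ETH, determines the best possible exponent in its running time up to a constant factor.

\subsection{Model}

An instance $I$ has machines $M_1,\ldots,M_m$ with energy consumption rates $0\le r_1\le\cdots\le r_m$, a job set $J=\{J_1,\ldots,J_n\}$ and an energy bound $U>0$.
Job $J_j$ has a processing time $p_j>0$ and a penalty $e_j>0$.
All numbers are rational, and $|I|$ is the encoding length.
A {\em solution} rejects a set $R$ of jobs and assigns each job of $A=J\setminus R$ to one machine.
If $t_i$ is the {\em load} of $M_i$, that is, the total processing time assigned to it, then the energy consumption is $\sum_i r_it_i$.
The solution is {\em feasible} if this is at most $U$, and its {\em cost} is $\max_i t_i+\sum_{J_j\in R}e_j$.
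As in~\cite{GM25}, the problem of finding a feasible solution of minimum cost is written $\Prej$, and the version without rejection is written $\Pacc$.

A {\em polynomial-time approximation scheme} (PTAS) finds, for each fixed $0<\epsilon\le1$, a feasible solution of cost at most $1+\epsilon$ times the optimum in polynomial time.
A QPTAS is allowed quasi-polynomial time.
An {\em efficient} PTAS (EPTAS) runs in $f(\epsilon)|I|^{O(1)}$ time, and an FPTAS runs in time polynomial in $|I|$ and $1/\epsilon$.
Throughout, $f$ denotes a computable function that may differ between statements, and constants hidden in exponents are absolute.

\subsection{Literature review for related problems}

For $\Prej$, the best guarantees that we know of are the $(2+\epsilon)$-approximation algorithm and the QPTAS of Gong and Mumey~\cite{GM25}.
The QPTAS enumerates $n^{O(\log(n/\epsilon)/\epsilon)}$ sets of rejected jobs.
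The same paper gives an FPTAS for fixed $m$, and a PTAS for uniform rates that improves a $2$-approximation algorithm of Kong et al.\ (see~\cite{GM25}).

When rejection is not allowed, Li et al.~\cite{LZL16} obtained the ratio $2$, Jiang et al.~\cite{JTL23} the ratio $(\sqrt{33}+1)/4$, and Li and Ou~\cite{LO24} a PTAS.
Recently, Li~\cite{Li26} gave a PTAS, again without rejection, for the more general setting in which a job consumes the machine rate times an arbitrary job weight.
That scheme sorts the jobs within each size class and runs a dynamic program over the machines, with one counter for each of $\Theta(\frac1\epsilon\log\frac1\epsilon)$ classes.

When there is no energy bound, efficient schemes exist.
For $P\mid\mid C_{\max}$, the PTAS of Hochbaum and Shmoys~\cite{HS87} was followed by several EPTASs; see~\cite{Jan10,JKV20}.
With rejection, Bartal et al.~\cite{BLM00} gave a PTAS and Kones and Levin~\cite{KL19} gave an EPTAS.

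\subsection{Our results}

The number of machines is part of the input in all of our results, and all algorithms are deterministic.
\begin{itemize}
\item $\Prej$ has a PTAS with running time $f(\epsilon)\,n^{O(1/\epsilon)}|I|^{O(1)}$ (Theorem~\ref{thm:ptas}).
The rates are arbitrary and the energy bound is never exceeded.
\item There is an EPTAS if the number of distinct rates is fixed, which strengthens the PTAS for uniform rates in~\cite{GM25}.
For arbitrary rates, $f(\epsilon)|I|^{O(1)}$ time suffices if the output may consume energy $(1+\epsilon)U$ (Theorem~\ref{thm:eptas}).
\item With arbitrary rates and a hard energy bound, there is no EPTAS unless $\mathrm{FPT}=\mathrm{W[1]}$, and under ETH no PTAS runs in $f(\epsilon)|I|^{o(1/\epsilon)}$ time.
Both statements hold already for $\Pacc$ (Theorem~\ref{thm:hard}).
\end{itemize}

The PTAS is built from a procedure that handles a run of consecutive machines in EPTAS time, but may waste some energy at each boundary between two of them.
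At each boundary, an optimal solution has one of two forms.
If only $O(1/\epsilon)$ size classes have many jobs on both sides, then we can enumerate how the jobs are split there and start a new run.
Otherwise, two such classes have similar sizes, and exchanging some of their jobs saves enough energy to pay for the waste.
This dichotomy gives an exponent linear in $1/\epsilon$, although the number of size classes is larger.
We do not try to optimize $f$.

Section~\ref{sec:pre} fixes notation and recalls two tools.
Section~\ref{sec:add} develops the procedure, which is used for the PTAS in Section~\ref{sec:ptas} and for the efficient schemes in Section~\ref{sec:eptas}.
Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

For a solution $\sigma$, let $C_{\max}(\sigma)$, $E(\sigma)$ and $EC(\sigma)$ be its makespan, total penalty and energy consumption.
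We also write $E(J')$ for the total penalty of a job set $J'$.
Fix an optimal solution $\sigma^*$, of cost $Z^*$.
Given $0<\epsilon\le1$, let $\delta=1/\lceil12/\epsilon\rceil$. Then $3\delta\le\frac14$ and
\begin{equation}\label{eq:delta}
(1+3\delta)^3\le1+12\delta\le1+\epsilon .
\end{equation}

For $0\le k\le m$, {\em cut} $k$ has $M_1,\ldots,M_k$ on its {\em left} and the other machines on its {\em right}.
For $1\le k<m$, let $w_k=r_{k+1}-r_k\ge0$.
If $P_k(\sigma)$ is the total load on the right of cut $k$, then summation by parts gives
\begin{equation}\label{eq:abel}
EC(\sigma)=r_1P_0(\sigma)+\sum_{k=1}^{m-1}w_kP_k(\sigma).
\end{equation}
Thus moving a unit of work across cut $k$ costs $w_k$ if it moves to the right, and saves $w_k$ if it moves to the left.
Comparisons of this kind are also used in~\cite{LO24,GM25,Li26}.

We first guess the two parts of the optimal cost.
A pair $(T,F)$ of positive numbers is {\em good} if $C_{\max}(\sigma^*)\le T$, $E(\sigma^*)\le F$ and $T+F\le(1+2\delta)Z^*$.

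\begin{lemma}\label{lem:guess}
We can list $O(n^3/\delta^2)$ pairs, one of which is good.
\end{lemma}
\begin{proof}
Following~\cite{GM25}, let $Q^*$ be the largest among the processing times of the jobs accepted by $\sigma^*$ and the penalties of the jobs rejected by $\sigma^*$.
There are at most $2n$ candidates for $Q^*$.
We have $0<Q^*\le Z^*$, and both $C_{\max}(\sigma^*)$ and $E(\sigma^*)$ are at most $nQ^*$.
Rounding these two numbers up to positive multiples of $\delta Q^*$ gives a good pair, and there are $n/\delta$ choices for each multiple.
\end{proof}

\begin{definition}\label{def:class}
Given $T>0$, a job $J_j$ is {\em short} if $p_j\le\delta T$, {\em long} if $\delta T<p_j\le T$, and {\em oversized} otherwise.
The short jobs form the class $L_0$, and the {\em long classes} are
\[
L_c=\{J_j:(c-1)\delta^2T<p_j\le c\delta^2T\},\qquad c=1/\delta+1,\ldots,1/\delta^2 .
\]
Let $\bar p_0=\delta T$, and let $\bar p_c=c\delta^2T$ for a long class.
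A {\em configuration} is a vector $\kappa$ of non-negative integers, indexed by the classes, with $\sum_c\kappa_c\bar p_c\le(1+2\delta)T$.
The number of configurations is denoted by $\Gamma$; it depends only on $\delta$.
\end{definition}

Let $\omega_j=1$ for a long job and $\omega_j=p_j/(\delta T)$ for a short job. Then
\begin{equation}\label{eq:weight}
p_j\le\omega_j\bar p_c\le(1+\delta)p_j\qquad\mbox{for every }J_j\in L_c .
\end{equation}

We use two known tools.
The first is that a bounded mixed integer linear program (MILP) with $d$ integer variables can be solved in time $f(d)$ times a fixed polynomial in its encoding length~\cite{Len83,Kan87}.
The second is the rounding of Shmoys and Tardos.
We recall its proof because we also need the bound on the number of jobs.

\begin{lemma}[\cite{ST93}]\label{lem:st}
Suppose that placing job $J_j$ in bin $\beta$ has a given cost and takes a size $s_{\beta j}\ge0$.
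Let $y\ge0$ satisfy $\sum_\beta y_{\beta j}=1$ for every $j$.
In polynomial time we can find an integral assignment that uses only pairs with $y_{\beta j}>0$ and costs no more than $y$, such that each bin $\beta$ receives at most $\lceil\sum_jy_{\beta j}\rceil$ jobs, of total size at most $\sum_js_{\beta j}y_{\beta j}+\max\{s_{\beta j}:y_{\beta j}>0\}$.
An empty maximum is read as $0$.
\end{lemma}
\begin{proof}
Give bin $\beta$ exactly $\lceil\sum_jy_{\beta j}\rceil$ slots of capacity one.
Fill them one after another with the fractions $y_{\beta j}$, in non-increasing order of size, splitting a fraction where necessary.
This is a fractional matching of all jobs to slots.
By the integrality of bipartite matching, its support contains an integral matching of all jobs of no greater cost.
A job matched to a slot other than the first is no larger than the average size in the preceding slot, which is full.
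Summing over the slots gives the bound.
\end{proof}

\section{Determining a solution up to an additive energy error}\label{sec:add}

This section constructs a procedure $\Psi$.
Its input consists of jobs, machines, numbers $T,F>0$, and a set $S\subseteq\{1,\ldots,m-1\}$ of cuts at which no energy may be wasted.
We compare its output with an arbitrary solution $\sigma_0$ that has $C_{\max}(\sigma_0)\le T$ and $E(\sigma_0)\le F$.

\subsection{Determining rejection decisions for critical jobs}

Call $J_j$ {\em critical} if $\delta F<e_j\le F$.
For these jobs we use the rule of Gong and Mumey~\cite{GM25}: among jobs of nearly equal penalty, reject the longest.

\begin{operation}\label{op:crit}
Group the critical jobs by the value $\lceil e_j/(\delta^2F)\rceil$.
For each group, guess a number between $0$ and $1/\delta$, and reject that many of its longest jobs.
Let $R_0$ be the set of jobs so rejected.
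\end{operation}
There are at most $(1/\delta+1)^{1/\delta^2}$ guesses.

\begin{lemma}\label{lem:crit}
For some guess there is a solution $\sigma_0'$ that rejects $R_0$, accepts every other job with $e_j>\delta F$, has $E(\sigma_0')\le(1+\delta)F$, and gives no machine a larger load than $\sigma_0$ does.
\end{lemma}
\begin{proof}
The solution $\sigma_0$ rejects fewer than $1/\delta$ critical jobs and no job with $e_j>F$.
Guess the number that it rejects in each group.
While some job of $R_0$ is accepted, some job of the same group outside $R_0$ is rejected, and we let the two jobs trade places.
No load increases, and each of the at most $1/\delta$ trades adds at most $\delta^2F$ to the penalty.
\end{proof}

\subsection{Determining the remaining decisions}

For the jobs in $J'=J\setminus R_0$ we use an MILP with few integer variables, a method familiar from~\cite{Jan10,KL19}.
The variable $x_{i\kappa}$ says that $M_i$ has configuration $\kappa$, $y_{ij}$ says that $J_j$ is assigned to $M_i$, and $z_j$ says that $J_j$ is rejected.
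All of them are non-negative and continuous, and $j$ ranges over the jobs of $J'$.
Write $X_\kappa(k)=\sum_{i\le k}x_{i\kappa}$.
\begin{equation}\label{eq:milp}
\begin{aligned}
\min\quad&\textstyle\sum_{i,j}r_ip_jy_{ij}\\
&\textstyle\sum_iy_{ij}+z_j=1&&\forall j\\
&\textstyle\sum_\kappa x_{i\kappa}=1&&\forall i\\
&\textstyle\sum_{J_j\in L_c\cap J'}\omega_jy_{ij}\le\sum_\kappa\kappa_cx_{i\kappa}&&\forall i,c\\
&\textstyle\sum_je_jz_j\le(1+\delta)F-E(R_0)\\
&y_{ij}=0\mbox{ if }p_j>T,\qquad z_j=0\mbox{ if }e_j>\delta F\\
&X_\kappa(k)\in\mathbb Z&&\forall\kappa,\ \forall k\in S\cup\{m\}.
\end{aligned}
\end{equation}
The last line requires only $\Gamma(|S|+1)$ integer variables.

\begin{lemma}\label{lem:feas}
For the guess in Lemma~\ref{lem:crit}, MILP(\ref{eq:milp}) has a solution of value at most $EC(\sigma_0)$.
\end{lemma}
\begin{proof}
Read $y$ and $z$ off $\sigma_0'$.
For a machine $M_i$, let $\kappa_c$ be the sum of $\omega_j$ over its jobs from $L_c$, rounded up.
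Only $\kappa_0$ is affected by the rounding, so Eq.(\ref{eq:weight}) gives $\sum_c\kappa_c\bar p_c\le(1+\delta)T+\delta T$.
Hence $\kappa$ is a configuration, and we set $x_{i\kappa}=1$.
All constraints hold, and the value is $EC(\sigma_0')\le EC(\sigma_0)$.
\end{proof}

\begin{lemma}\label{lem:round}
Any solution of MILP(\ref{eq:milp}) of value $\Lambda$ can be converted, in time polynomial in its length and that of the MILP, into a solution $\sigma$ for $J$ with $C_{\max}(\sigma)\le(1+3\delta)T$, $E(\sigma)\le(1+2\delta)F$ and
\[
EC(\sigma)\le\Lambda+2\Gamma T\sum_{1\le k<m,\ k\notin S}w_k .
\]
\end{lemma}
\begin{proof}
{\em Step 1: one configuration for each machine.}
Create a token $(\kappa,h)$ for each $\kappa$ and each $h=1,\ldots,X_\kappa(m)$. There are exactly $m$ tokens.
The deadline of $(\kappa,h)$ is the least $k$ with $X_\kappa(k)\ge h$.
Sort the tokens by deadline, and give $M_i$ the configuration $\kappa^i$ of the $i$th token.
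The number of tokens with deadline at most $k$ is $\sum_\kappa\lfloor X_\kappa(k)\rfloor\le k$, so all of them go to the left of cut $k$.
Therefore the number $\hat X_\kappa(k)$ of indices $i\le k$ with $\kappa^i=\kappa$ satisfies
\begin{equation}\label{eq:floor}
\hat X_\kappa(k)\ge\lfloor X_\kappa(k)\rfloor,\qquad\hat X_\kappa(m)=X_\kappa(m).
\end{equation}

{\em Step 2: moving the fractional jobs.}
Fix a class $L_c$. Let $u(k)=\sum_\kappa\kappa_cX_\kappa(k)$ and $\hat u(k)=\sum_\kappa\kappa_c\hat X_\kappa(k)$.
By Eq.(\ref{eq:floor}), the intervals $\Delta_i=[u(i-1),u(i))$ and the intervals $\hat\Delta_i=[\hat u(i-1),\hat u(i))$ are two partitions of $[0,u(m))$.
Their lengths are $|\Delta_i|=\sum_\kappa\kappa_cx_{i\kappa}$ and $|\hat\Delta_i|=\kappa^i_c$.
Let $\tau_{ii'}=|\Delta_i\cap\hat\Delta_{i'}|$, and for $J_j\in L_c\cap J'$ define
\[
\hat y_{i'j}=\sum_{i:|\Delta_i|>0}\frac{\tau_{ii'}}{|\Delta_i|}\,y_{ij}.
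\]
The third constraint of the MILP says that $\sum_{J_j\in L_c\cap J'}\omega_jy_{ij}\le|\Delta_i|$.
In particular, these $y_{ij}$ vanish when $|\Delta_i|=0$.
It follows that $\sum_{i'}\hat y_{i'j}=\sum_iy_{ij}$ and
\begin{equation}\label{eq:cap}
\sum_{J_j\in L_c\cap J'}\omega_j\hat y_{i'j}\le\sum_i\tau_{ii'}=\kappa^{i'}_c .
\end{equation}

By Eq.(\ref{eq:weight}), the processing time of class $L_c$ moved from $M_i$ to $M_{i'}$ is at most $\bar p_c\tau_{ii'}$.
By Eq.(\ref{eq:floor}),
\[
\sum_{i\le k<i'}\tau_{ii'}=\max\{0,u(k)-\hat u(k)\}\le\sum_\kappa\kappa_c\bigl(X_\kappa(k)-\lfloor X_\kappa(k)\rfloor\bigr).
\]
Multiply by $\bar p_c$ and sum over the classes.
The total work moved to the right across cut $k$ is then at most $(1+2\delta)T\sum_\kappa(X_\kappa(k)-\lfloor X_\kappa(k)\rfloor)$.
This is $0$ for $k\in S$ and at most $2\Gamma T$ otherwise.
By Eq.(\ref{eq:abel}), the energy consumption of $\hat y$ obeys the bound claimed for $\sigma$.

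{\em Step 3: an integral solution.}
Apply Lemma~\ref{lem:st} to $(\hat y,z)$.
There is a bin $(i,c)$ for each machine and class, in which a job $J_j\in L_c$ has size $p_j$ and cost $r_ip_j$.
There is also a rejection bin, in which $J_j$ has size $e_j$ and cost $0$.
The energy consumption does not increase.
By Eq.(\ref{eq:cap}), $M_i$ receives at most $\kappa^i_c$ jobs from each long class $L_c$, and short jobs of total processing time at most $\kappa^i_0\delta T+\delta T$.
Its load is thus at most $(1+3\delta)T$.
Every job with $z_j>0$ has $e_j\le\delta F$, so the total penalty, including $R_0$, is at most $(1+\delta)F+\delta F$.
\end{proof}

The procedure $\Psi$ tries all guesses of Operation~\ref{op:crit}.
For each of them it solves MILP(\ref{eq:milp}) and rounds an optimal solution, if there is one.
It returns a result of least energy consumption, and it fails if every MILP is infeasible.
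Lemmas~\ref{lem:feas} and~\ref{lem:round} give the following summary.

\begin{lemma}\label{lem:psi}
The procedure $\Psi$ runs in time $f(\delta,|S|)$ times a fixed polynomial in its input length.
Any solution $\sigma$ that it returns has $C_{\max}(\sigma)\le(1+3\delta)T$ and $E(\sigma)\le(1+2\delta)F$.
If a solution $\sigma_0$ has $C_{\max}(\sigma_0)\le T$ and $E(\sigma_0)\le F$, then $\Psi$ does not fail and
\[
EC(\sigma)\le EC(\sigma_0)+2\Gamma T\sum_{1\le k<m,\ k\notin S}w_k .
\]
\end{lemma}

\section{A PTAS for $\Prej$}\label{sec:ptas}

Let $(T,F)$ be a good pair, and form the classes of Definition~\ref{def:class} with respect to $T$.
We use four constants that depend only on $\delta$:
\begin{equation}\label{eq:const}
H=\frac{4\Gamma}{\delta^2},\qquad K=\frac{2H}{\delta^4},\qquad\eta=\frac{\delta^3}{4K},\qquad D=4K+\frac4\eta .
\end{equation}

\subsection{Saving energy at crowded cuts}

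\begin{definition}\label{def:crowded}
A long class is {\em active} at a cut if $\sigma^*$ schedules at least $K$ of its jobs on each side of the cut.
A cut is {\em crowded} if more than $2/\delta$ long classes are active at it.
Let $Y$ be the set of crowded cuts.
\end{definition}
Cuts $0$ and $m$ are not crowded.
The set $Y$ is used only in the analysis.

\begin{lemma}\label{lem:swap}
There is a solution $\sigma_1$ that rejects the same jobs as $\sigma^*$ and has the following properties.
\begin{itemize}
\item[(1)] Every machine has load at most $(1+\delta)T$ and fewer than $1/\delta$ long jobs.
\item[(2)] $EC(\sigma_1)\le U-4\Gamma T\sum_{k\in Y}w_k$.
\item[(3)] If a long class is not active at a cut, then $\sigma_1$ schedules fewer than $2K$ of its jobs on at least one side of that cut.
\end{itemize}
\end{lemma}
\begin{proof}
Call a pair $(L_c,L_{c'})$ of long classes {\em close} if $2\le c'-c\le1/\delta-1$.
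There are fewer than $\delta^{-3}$ close pairs, and each of them satisfies
\begin{equation}\label{eq:close}
\delta^2T<p_{j'}-p_j<\delta T\qquad\mbox{for all }J_j\in L_c,\ J_{j'}\in L_{c'} .
\end{equation}
The long classes split into $1/\delta-1$ groups of $1/\delta$ consecutive classes.
At a crowded cut, some group contains three active classes, and the outer two of these form a close pair.

Consider in turn each close pair $(L_c,L_{c'})$ whose classes are both active at some cut.
Let $k^-$ and $k^+$ be the first and the last such cut.
In $\sigma^*$, select $H$ jobs of $L_c$ on the left of cut $k^-$ and $H$ jobs of $L_{c'}$ on the right of cut $k^+$.
We can do this so that all selected jobs, over all pairs, lie on distinct machines.
Indeed, fewer than $2H\delta^{-3}$ jobs are ever selected, and each machine has fewer than $1/\delta$ long jobs.
So the machines already used hold fewer than $2H\delta^{-4}=K$ long jobs, while every selection is made among at least $K$ jobs.

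For each pair, match its two sets of $H$ jobs and exchange the machines of matched jobs. Let $\sigma_1$ be the result.
Each machine takes part in at most one exchange, so Eq.(\ref{eq:close}) gives~(1).
Fewer than $K$ jobs move, which gives~(3).
In every exchange the longer job moves to the left.
The exchanges of one pair therefore save at least $H\delta^2T\sum_{k=k^-}^{k^+}w_k=4\Gamma T\sum_{k=k^-}^{k^+}w_k$ units of energy.
Every crowded cut lies between $k^-$ and $k^+$ for some pair, and $EC(\sigma^*)\le U$. This gives~(2).
\end{proof}

\subsection{Describing the other cuts by few states}

We now view each class as a list.
A long class is sorted by non-increasing processing time.
The list $L_0$ is in an arbitrary order, and we append the oversized jobs to it, so that every job is in exactly one list.
A {\em position} of $L_c$ is a number $q_c\in\{0,\ldots,|L_c|\}$; it separates the first $q_c$ jobs from the rest.

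A prefix of a list may contain few accepted jobs but many rejected ones.
Hence Lemma~\ref{lem:swap}(3) does not by itself restrict the positions that we must consider.
We use the penalties for this purpose.

\begin{operation}\label{op:block}
Divide each long list into {\em blocks} from front to back: start a block with the next job, and add further jobs as long as the total penalty of the block is then at most $\eta F$.
A position is {\em marked} if it does not split a block and there are at most $D$ blocks before it or at most $D$ blocks after it.
\end{operation}
A block with more than one job has penalty at most $\eta F$, and two consecutive blocks have total penalty more than $\eta F$.
A long list $L_c$ has at most $2D+2$ marked positions, which include $0$ and $|L_c|$.

\begin{definition}\label{def:state}
A {\em state} is a vector $q$ with one position $q_c$ for each list, such that at most $2/\delta$ long lists have an unmarked position.
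For states $q\le q'$ (coordinatewise), let $J(q,q')$ consist of the jobs numbered $q_c+1,\ldots,q'_c$ in each list $L_c$.
Let $q^{\rm end}$ be the state $(|L_c|)_c$.
\end{definition}
Each long list has one of its marked positions or is declared unmarked, so the number of states is at most
\begin{equation}\label{eq:states}
(2D+3)^{1/\delta^2}(n+1)^{2/\delta+1}.
\end{equation}

\begin{lemma}\label{lem:struct}
Let $0=k_0<k_1<\cdots<k_t=m$ be the cuts that are not crowded.
There are a solution $\sigma$ and states $\vec0=q^0\le q^1\le\cdots\le q^t=q^{\rm end}$ such that:
\begin{itemize}
\item[(1)] $C_{\max}(\sigma)\le(1+3\delta)T$, $E(\sigma)\le(1+\delta)F$ and $EC(\sigma)\le U-4\Gamma T\sum_{k\in Y}w_k$;
\item[(2)] for $a=1,\ldots,t$, the jobs on $M_{k_{a-1}+1},\ldots,M_{k_a}$ are exactly the accepted jobs of $J(q^{a-1},q^a)$.
\end{itemize}
\end{lemma}
\begin{proof}
We start from the solution $\sigma_1$ of Lemma~\ref{lem:swap}, which rejects all oversized jobs.

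{\em Step 1: sorting.}
We make the machine indices of the accepted jobs non-decreasing along every list, by ordering rules like those in~\cite{Li26}.
In a long class, each machine keeps its number of jobs, and the accepted jobs are handed out in list order, starting with $M_1$.
Over all long classes, a load grows by at most $\frac1\delta\cdot\delta^2T=\delta T$.
The right of each cut now holds the shortest accepted jobs of each class, so no $P_k$ increases.

Let $s_i$ be the load of short jobs on $M_i$.
Lay the accepted short jobs end to end, in list order, on $[0,\sum_is_i)$.
Give $M_i$ the jobs that start in $[\sum_{i'<i}s_{i'},\sum_{i'\le i}s_{i'})$.
Again a load grows by at most $\delta T$ and no $P_k$ increases.
The makespan is now at most $(1+3\delta)T$, and by Eq.(\ref{eq:abel}) the energy consumption has not increased.

{\em Step 2: thinning.}
Call a block {\em occupied} if it contains an accepted job.
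In each long list, take the first $2K$ and the last $2K$ occupied blocks, or all of them if there are fewer.
In each of these blocks, keep one accepted job and reject the others.
Let $\sigma$ be the result.
Only blocks with more than one job change, so the penalty grows by at most $\delta^{-2}\cdot4K\cdot\eta F=\delta F$.
This proves~(1).
Neither step increases the number of jobs of a long class on a machine, so Lemma~\ref{lem:swap}(3) also holds for $\sigma$.

{\em Step 3: choosing the states.}
Fix a list $L_c$, and let its accepted jobs be those numbered $j_1<\cdots<j_N$.
Put $j_0=0$ and $j_{N+1}=|L_c|+1$, and let $\Pi_u=\{j_u,\ldots,j_{u+1}-1\}$ for $0\le u\le N$.
If $u$ accepted jobs of $L_c$ are on the left of a cut, then by Step~1 every position in $\Pi_u$ separates them from those on the right.

We claim that, for a long list, $\Pi_u$ contains a marked position if $u<2K$ or $N-u<2K$.
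If $u=0$, take position $0$.
If $1\le u<2K$, then each of the first $u$ occupied blocks has exactly one accepted job, so the end of the $u$th occupied block lies in $\Pi_u$.
Group the blocks before this position into consecutive pairs, with at most one block left over.
At most $u$ pairs contain an accepted job.
Every other pair contributes more than $\eta F$ to $E(\sigma)\le2F$.
Hence there are at most $2(u+2/\eta)+1\le D$ blocks before the position, and it is marked.
The case $N-u<2K$ follows by reading the list backwards.

Set $q^0_c=0$ and $q^t_c=|L_c|$.
For $0<a<t$, let $u$ be the number of accepted jobs of $L_c$ on the left of cut $k_a$.
Let $q^a_c$ be the first marked position in $\Pi_u$ if there is one, and $j_u$ otherwise.
This choice depends only on $u$ and increases with $u$, so $q^0\le\cdots\le q^t$, and (2) holds.
At most $2/\delta$ long classes are active at cut $k_a$.
By Lemma~\ref{lem:swap}(3) and the claim, every other long list receives a marked position. Thus $q^a$ is a state.
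\end{proof}

\subsection{The complete PTAS}

Let $\mu=\delta F/m$ and $h_{\max}=m/\delta+2m$, so that $h_{\max}\mu=(1+2\delta)F$.
We define an acyclic digraph $G(T,F)$.
Its vertices are the triples $(k,q,h)$, where $k$ is a cut, $q$ is a state and $h\in\{0,\ldots,h_{\max}\}$.
For vertices $(k,q,h)$ and $(k',q',h')$ with $k<k'$, $q\le q'$ and $h<h'$, we run $\Psi$ on the jobs $J(q,q')$ and the machines $M_{k+1},\ldots,M_{k'}$, with makespan parameter $(1+3\delta)T$, penalty parameter $(h'-h)\mu$ and $S=\emptyset$.
In this call, $\Psi$ forms its own classes from its own parameters.
If it returns a solution, we add an arc from the first vertex to the second, whose length is the energy consumption of that solution.

A path from $(0,\vec0,0)$ to a vertex of the form $(m,q^{\rm end},h)$ is {\em complete}.
The arcs of a complete path partition both the jobs and the machines.
Their solutions therefore combine into a solution of $I$ whose energy consumption is the length of the path.

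\begin{algorithm}
\caption{The PTAS for $\Prej$}\label{alg:ptas}
\begin{algorithmic}[1]
\For{each pair $(T,F)$ listed in Lemma~\ref{lem:guess}}
\State Form the lists, mark positions by Operation~\ref{op:block}, and build $G(T,F)$.
\State If there is a complete path, find a shortest one.
\State If its length is at most $U$, record the corresponding solution.
\EndFor
\State Return a recorded solution of minimum cost.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
Algorithm~\ref{alg:ptas} is a PTAS for $\Prej$ with running time $f(\epsilon)\,n^{O(1/\epsilon)}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
There is at most one call to $\Psi$ for each pair of vertices.
By Eq.(\ref{eq:states}) and Lemmas~\ref{lem:guess} and~\ref{lem:psi}, the running time is $f(\epsilon)\,n^{4/\delta}|I|^{O(1)}$, where $1/\delta\le13/\epsilon$.

Every recorded solution is feasible.
Let $(T,F)$ be good.
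By Lemma~\ref{lem:psi}, the solution of any complete path has makespan at most $(1+3\delta)^2T$ and penalty at most $(1+2\delta)h_{\max}\mu=(1+2\delta)^2F$.
By Eq.(\ref{eq:delta}), its cost is at most $(1+3\delta)^2(1+2\delta)Z^*\le(1+\epsilon)Z^*$.
It remains to find a complete path of length at most $U$.

Take $\sigma$, $k_a$ and $q^a$ from Lemma~\ref{lem:struct}.
Let $E_a$ be the penalty that $\sigma$ pays for jobs of $J(q^{a-1},q^a)$.
Put $h_0=0$ and $h_a=h_{a-1}+\lfloor E_a/\mu\rfloor+1$.
Then $h_t\le(1+\delta)F/\mu+m=h_{\max}$, so each $(k_a,q^a,h_a)$ is a vertex.

Consider the call to $\Psi$ for two consecutive vertices of this sequence.
The restriction of $\sigma$ to $J(q^{a-1},q^a)$ can serve as $\sigma_0$ in Lemma~\ref{lem:psi}.
Hence the arc exists, and its length exceeds the energy consumption of the restriction by at most $2\Gamma(1+3\delta)T\sum_{k_{a-1}<k<k_a}w_k$.
The cuts in these sums are exactly the crowded cuts, and each occurs once.
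The length of the path is therefore at most
\[
EC(\sigma)+4\Gamma T\sum_{k\in Y}w_k\le U ,
\]
as required.
\end{proof}

\section{An EPTAS for few rates or a relaxed energy bound}\label{sec:eptas}

In two situations, a bounded set $S$ makes the error of $\Psi$ harmless, and the digraph is not needed.

\begin{theorem}\label{thm:eptas}
Let $I$ be an instance of $\Prej$.
\begin{itemize}
\item[(1)] If $I$ has $\rho$ distinct rates, then a feasible solution of cost at most $(1+\epsilon)Z^*$ can be found in $f(\epsilon,\rho)|I|^{O(1)}$ time.
\item[(2)] For arbitrary rates, a solution of cost at most $(1+\epsilon)Z^*$ and energy consumption at most $(1+\epsilon)U$ can be found in $f(\epsilon)|I|^{O(1)}$ time.
\end{itemize}
\end{theorem}
\begin{proof}
In both cases we try every pair of Lemma~\ref{lem:guess} and return the cheapest result that meets the stated energy bound.
For a good pair $(T,F)$, any output of $\Psi$ costs at most $(1+3\delta)(T+F)\le(1+\epsilon)Z^*$.

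For (1), run $\Psi$ with $S=\{k:w_k>0\}$, which has $\rho-1$ elements.
Lemma~\ref{lem:psi} with $\sigma_0=\sigma^*$ shows that the output is feasible.

For (2), we also record the solution that rejects all jobs, so we may assume that $\sigma^*$ accepts a job.
Starting from $\sigma^*$, move all jobs of a non-empty machine to a machine of smaller index whenever the two loads sum to at most $T$.
This process terminates and does not increase the energy consumption.
In the resulting solution $\sigma_0$, the non-empty machines are $M_1,\ldots,M_{m'}$ for some $m'$, and any two of them have total load more than $T$.
Thus $P_k(\sigma_0)\ge\lfloor(m'-k)/2\rfloor T$ for $k<m'$.

Guess $m'$, and run $\Psi$ on $M_1,\ldots,M_{m'}$ with $S=\{k:1\le k<m',\ m'-k<4\Gamma/\delta\}$.
For $1\le k<m'$ with $k\notin S$, we have $2\Gamma T\le\delta P_k(\sigma_0)$.
By Lemma~\ref{lem:psi} and Eq.(\ref{eq:abel}), the output consumes at most $(1+\delta)EC(\sigma_0)\le(1+\epsilon)U$.
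\end{proof}

\section{A matching lower bound for $\Pacc$}\label{sec:hard}

We reduce from {\sc Multidimensional Subset Sum} (MSS).
Its input is a list of non-zero vectors $v_1,\ldots,v_t\in\mathbb Z_{\ge0}^d$ and a target $b\in\mathbb Z_{\ge0}^d$, and the question is whether some sublist sums to $b$.
MSS is W[1]-hard with parameter $d$ even when the numbers are written in unary~\cite[Lemma~3]{GKO21}.
Let $s=\sum_av_a$ and $N=\|s\|_1$. We may assume that $N\ge1$ and $b\le s$.

In the reduction, the energy bound confines certain jobs to two adjacent machines.
These jobs pass a yes-or-no decision along a chain of machines.
Since the confinement is caused by small perturbations of the processing times, the unperturbed times can all be integers of size $O(d)$.

\subsection{The construction}

There are $m=2N$ machines, with $r_i=i$.
Divide them into $t$ {\em chains} of consecutive machines, where chain $a$ has $2\|v_a\|_1$ machines.
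For $0\le i\le m$, let
\[
\ell_i=\begin{cases}
0&\mbox{if $i\in\{0,m\}$ or cut $i$ separates two chains,}\\
1&\mbox{if $i$ is odd,}\\
2&\mbox{otherwise.}
\end{cases}
\]
The first case occurs only for even $i$, so $|\ell_i-\ell_{i-1}|=1$ for $1\le i\le m$.
Call $M_i$ {\em rising} if $\ell_i>\ell_{i-1}$, and {\em falling} otherwise.
Since $\ell$ is $0$ at both ends of a chain, chain $a$ has $\|v_a\|_1$ machines of each sort.
Give each machine $M_i$ a label $h_i$.
Falling machines get label $0$.
For $h=1,\ldots,d$, exactly $v_{a,h}$ rising machines of chain $a$ get label $h$.

Let $V=4d+2$, $W=V+1$ and $B=15W+V=64d+47$.
There are four kinds of jobs, with exactly $m$ jobs of each kind.
Every job has a non-negative integer {\em value} and a {\em level} in $\{0,\ldots,m\}$.
\begin{itemize}
\item {\em Anchor jobs.} For $1\le i\le m$, anchor $i$ has value $V-4h_i-\max\{\ell_{i-1},\ell_i\}$ and level $m-i$.
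\item {\em Odd link jobs} and {\em even link jobs.} Each cut $i$ with $0<i<m$ has two link jobs, of values $0$ and $\ell_i$.
Cuts $0$ and $m$ have one link job each, of value $0$.
A link job of cut $i$ has level $m-i$, and its kind is the parity of $i$.
\item {\em Data jobs.} For $1\le h\le d$, there are $b_h$ jobs of value $4h+1$ and $s_h-b_h$ jobs of value $4h$.
There are also $\|b\|_1$ jobs of value $0$ and $N-\|b\|_1$ jobs of value $1$.
All data jobs have level $0$.
\end{itemize}
We separate the kinds by magnitude, as is usual in reductions to partition problems~\cite{GJ79}.
The {\em base size} of an anchor, odd link, even link or data job is its value plus $8W$, $4W$, $2W$ or $W$, respectively.
The processing time of a job is its base size plus $\frac1{6m}$ times its level.
If rejection is allowed, every penalty is $B+1$.
Finally,
\begin{equation}\label{eq:U}
U=\sum_{i=1}^mi\left(B+\frac{3(m-i)+1}{6m}\right).
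\end{equation}

The data jobs have total value $4\sum_ih_i+N$, and the link jobs have total value $\sum_i\ell_i$.
There are $N$ rising machines, so $\sum_i\max\{\ell_{i-1},\ell_i\}=\sum_i\ell_i+N$.
Hence all values sum to $mV$, and all base sizes sum to $mB$.
The levels sum to $\sum_i(3(m-i)+1)$.
Placing all jobs on $M_1$ therefore consumes at most $U$, so a feasible solution exists even without rejection.

\begin{definition}
A solution is {\em regular} if each machine $M_i$ receives exactly four jobs, namely anchor $i$, a link job of cut $i-1$, a link job of cut $i$ and a data job, and their values sum to $V$.
\end{definition}

\begin{lemma}\label{lem:regular}
A regular solution is feasible and costs at most $B+\frac12$.
Conversely, every feasible solution of cost less than $B+1$ is regular.
\end{lemma}
\begin{proof}
A regular solution accepts all jobs and gives $M_i$ the load $B+\frac{3(m-i)+1}{6m}\le B+\frac12$. Its energy consumption is $U$.

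Consider a feasible solution of cost less than $B+1$. It accepts all jobs.
On each machine the base sizes sum to an integer that is at most $B$.
Their total is $mB$, so each of these sums equals $B=16W-1$.
No machine can hold two anchors, so each holds exactly one.
Given this, no machine can hold two odd link jobs, so each holds exactly one.
The same argument applies to the even link jobs and then to the data jobs.
In particular, the values on each machine sum to $V$.

The energy consumption equals $B\sum_ii$ plus a term $\frac1{6m}\sum_ii\,\xi_i$ for each kind, where $\xi_i$ is the level of the job of that kind on $M_i$.
Exchanging two jobs with $i<i'$ and $\xi_i<\xi_{i'}$ strictly decreases this term.
So, over all ways to put one job of the kind on each machine, the term is minimum exactly when $\xi_1\ge\cdots\ge\xi_m$.
These inequalities put anchor $i$ on $M_i$, and they put one link job of cut $i$ on each machine adjacent to that cut.
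When all terms are minimum, the levels on $M_i$ sum to $3(m-i)+1$, and the expression for the energy consumption equals $U$.
Feasibility thus forces every term to be minimum, and the solution is regular.
\end{proof}

\begin{lemma}\label{lem:mss}
A regular solution exists if and only if the MSS instance is a yes-instance.
\end{lemma}
\begin{proof}
Place the anchors and link jobs on machines as regularity requires, and let $\lambda_i$ be the total value of the two link jobs on $M_i$.
The data job needed on $M_i$ then has value
\begin{equation}\label{eq:data}
4h_i+\max\{\ell_{i-1},\ell_i\}-\lambda_i .
\end{equation}
Each cut inside a chain has one link job of positive value, and the other cuts have none.
Call a chain {\em selected} if each of its positive link jobs is on the right of its cut, and {\em unselected} if each is on the left.
In a selected chain, $\lambda_i=\ell_{i-1}$, so a rising machine needs the value $4h_i+1$ and a falling machine needs $0$.
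In an unselected chain, $\lambda_i=\ell_i$, so a rising machine needs $4h_i$ and a falling machine needs $1$.

If a sublist sums to $b$, make its chains selected and the others unselected.
The values needed are then exactly those of the data jobs, with the same multiplicities, so we obtain a regular solution.

Conversely, take a regular solution, and let $M_i$ be neither the first nor the last machine of its chain.
Then $\{\ell_{i-1},\ell_i\}=\{1,2\}$.
Every data value is $0$ or $1$ modulo $4$, so Eq.(\ref{eq:data}) excludes $\lambda_i=0$ and $\lambda_i=3$.
Thus $M_i$ holds exactly one positive link job, which means that the positive link jobs of cuts $i-1$ and $i$ go in the same direction.
Every chain is therefore selected or unselected.
The $b_h$ data jobs of value $4h+1$ lie exactly on the machines of label $h$ in selected chains.
Hence the vectors of the selected chains sum to $b$.
\end{proof}

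\subsection{The lower bounds}

\begin{theorem}\label{thm:hard}
The following hold for both $\Pacc$ and $\Prej$.
\begin{itemize}
\item[(1)] There is no EPTAS unless $\mathrm{FPT}=\mathrm{W[1]}$.
\item[(2)] Under ETH, there are constants $c_0,\epsilon_0>0$ such that, for every fixed $0<\epsilon\le\epsilon_0$, no $(1+\epsilon)$-approximation algorithm runs in $O(|I|^{c_0/\epsilon})$ time.
In particular, no PTAS runs in $f(\epsilon)|I|^{o(1/\epsilon)}$ time.
\end{itemize}
\end{theorem}
\begin{proof}
The construction takes time polynomial in $N+d$.
If $\epsilon\le\frac1{2B+2}=\frac1{128d+96}$, then $(1+\epsilon)(B+\frac12)<B+1$.
By Lemmas~\ref{lem:regular} and~\ref{lem:mss}, a $(1+\epsilon)$-approximation algorithm then returns a solution of cost less than $B+1$ exactly on the yes-instances.
An EPTAS would thus make unary MSS fixed-parameter tractable in $d$. This proves~(1).

For (2), ETH and the sparsification lemma~\cite{IPZ01} give a constant $\alpha>0$ such that 3-SAT cannot be decided in $O(2^{\alpha\nu})$ time, where $\nu$ is the number of variables plus the number of clauses.
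We use the textbook encoding of a formula as a subset sum instance, with one coordinate for each variable and each clause.
Every literal gives a $0/1$ vector with ones at its variable and at the clauses containing it.
Every clause gives two copies of its unit vector.
The target is $1$ at the variables and $3$ at the clauses.
It is attained by a sublist exactly when the formula is satisfiable.

Fix $\epsilon\le\frac1{448}$ and let $d=\lceil\frac1{256\epsilon}\rceil$, so that $128d+96\le1/\epsilon$.
Divide the coordinates into $d$ groups of size at most $\lceil\nu/d\rceil$, and read each group as a number in base $6$.
In each coordinate the vectors sum to at most $5$, so no carries occur.
We obtain an equivalent MSS instance of dimension $d$ with $N\le d\,6^{\lceil\nu/d\rceil}$.

The scheduling instance therefore has length and construction time $O(2^{\beta\epsilon\nu})$, where $\beta$ is an absolute constant and the hidden factor depends only on $\epsilon$.
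An algorithm as in (2) would decide the formula in $O(2^{\beta\epsilon\nu}+2^{\beta c_0\nu})$ time.
This is a contradiction for $c_0=\alpha/\beta$ and $\epsilon\le\epsilon_0=\min\{c_0,\frac1{448}\}$.
\end{proof}

\section{Conclusions}\label{sec:con}

The problem $\Prej$ has a PTAS, and under ETH the best exponent of such a scheme is $\Theta(1/\epsilon)$, with or without rejection.
The obstacle to an EPTAS is the combination of a hard energy bound with many distinct rates, since removing either feature yields one.

Our scheme relies on equal machine speeds and on all jobs being available at time zero.
The extensions to related machines and to release times, proposed in~\cite{GM25}, are not treated here.
It would also be worthwhile to keep the exponent $O(1/\epsilon)$ while replacing the MILP by a combinatorial procedure with a smaller factor $f(\epsilon)$.

\end{document}
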